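\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\setS}{\mathcal{S}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Markov Population Potential Games with Flow-Dependent Transitions: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic equilibria are easiest to analyze when they solve an optimization problem, but this link is poorly understood when transition probabilities depend on the flows. Liu, Zhang and Yao (2026) proved that a finite-horizon Markov population game has a Beckmann-type potential if its rewards are symmetric and its transitions carry no aggregate externality. This study replaces these sufficient conditions with a characterization. We first give a necessary and sufficient condition for an exact or weighted potential, valid for all continuously differentiable rewards and transitions, and show that the potential is always an explicit sum of stage terms. For symmetric rewards, we show that the externality need not vanish. It only has to be proportional to the transition kernel, and the Beckmann objective then remains valid with a different discount factor. Proportionality is also necessary for every nondegenerate symmetric reward, including all separable and strictly increasing link costs. The KKT points of the resulting problem are exactly the equilibrium flows. We further prove, under a mild support condition, that no other kernel gives every symmetric reward an ordinal potential, or an equivalent objective that is linear in the reward. Applications include a potential for ride-pooling and a strictly convex program for dynamic parking search.
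\end{abstract}

\section{Introduction}

Much of traffic assignment rests on the fact that the equilibrium of many selfish travelers solves an optimization problem \citep{beckmann}. Markovian traffic assignment keeps this property while letting travelers decide link by link, provided that the outcome of a decision does not depend on what others do. In parking search, ride-hailing and ride-pooling, this proviso fails. Whether a driver finds a space or a passenger depends on how many others are looking, so congestion enters the transition probabilities as well as the costs.

Such systems are naturally modeled as Markov population games. \citet{lzy} recently introduced the Markov population potential game (MPPG) to carry the Beckmann formulation over to this setting. Their main results (Theorems~2 and~3) require two conditions. The reward must have a symmetric Jacobian, and the effect of an extra unit of flow on the transitions of all other agents must sum to zero. We call this effect the \emph{transition externality}. Under the two conditions, the discounted sum of stage potentials is a potential and its Karush--Kuhn--Tucker (KKT) points yield equilibria. The authors note that existing parking and ride-hailing models need not satisfy the second condition, and for that case they obtain an approximate equilibrium. This leaves open whether the conditions are needed, and whether a different objective could recover the exact equilibrium.

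In this paper, we answer both questions. Theorem~\ref{thm:general} characterizes the games that have an exact or weighted potential, with no assumption beyond differentiability. Theorem~\ref{thm:prop} turns to symmetric rewards and gives a condition on the kernel alone. If the externality equals $\beta$ times the kernel, then the Beckmann objective is a weighted potential once the discount factor $\gamma$ is replaced by $\gamma/(1+\beta)$. The earlier theorem is the case $\beta=0$. Conversely, for a nondegenerate reward, such a proportionality must hold along all directions in which the flows can move.

We then turn to optimization. Theorem~\ref{thm:kkt} shows that KKT points and equilibrium flows coincide, even when some states are empty. Theorem~\ref{thm:max} shows that, under a support condition, the class of proportional kernels cannot be enlarged. For any other kernel, some symmetric reward admits no ordinal potential, and no objective that is linear in the reward works for all symmetric rewards.

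Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the four theorems. Section~\ref{sec:models} applies them to transportation models, Section~\ref{sec:example} solves a small instance in closed form, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related work}\label{sec:review}

\subsection{Markovian models in transportation}

Markovian traffic equilibrium models have equivalent convex programs \citep{akamatsu,baillon}, as do routing games built on Markov decision processes \citep{calderone}. In these models the transition kernel is exogenous. A second group of models lets the probability of parking or of meeting a passenger depend on the flows \citep{boyles,river}. The work closest to ours is \citet{lzy}, which covers the first group together with all flow-dependent kernels that have zero externality. We use their model and their externality term.

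\subsection{Markov potential games}

Exact, weighted and ordinal potentials, and tests based on closed paths, go back to \citet{monderer}. For finitely many players, \citet{leonardos} show that stage potentials need not add up to a potential of the Markov game. \citet{guozhang} characterize dynamic potential games through a decomposition of the players' value functions. These results do not treat a continuum of agents with a flow-dependent kernel.

In static games, \citet{harks} determine the cost functions that guarantee a potential in weighted congestion games, and \citet{gmw} determine the sharing rules that guarantee a pure equilibrium. Theorem~\ref{thm:max} answers a question of the same type for transition kernels. \citet{ewerhart} shows that ordinal potentials restrict the cross-derivatives of a smooth game, and one step of our proof is in this spirit. Another step obtains weights by separating loop integrals from the positive orthant. It resembles the derivation of a temperature scale from the second law by \citet{feinberg}.

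\subsection{Population games and mean field games}

A static population game has a potential exactly when its payoff Jacobian is symmetric on feasible directions \citep{sandholm}. Potential mean field games originate with \citet{lasry}. Recent treatments assume that individual dynamics do not depend on the population \citep{graber,guolauriere,gwz}. \citet{hofer} allow a law-dependent drift that can be inverted in the control. They construct a game from a given control problem, whereas we ask when a given game comes from one.

The idea of absorbing a distortion into a planner's discount factor is known from growth theory \citep{becker,kehoe}. Our contribution on this point is to identify when it works in Markov population games and to prove the converse. We also use reward shaping \citep{ng} and the telescoping argument behind the performance difference lemma \citep{kakade}.

\section{Preliminaries}\label{sec:prelim}

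\subsection{Markov population game}

Let $\setS$ and $\setA$ be finite sets of states and actions, with $|\setA|\ge2$. The stages are $\setT=\{0,\dots,T-1\}$ with $T\ge2$, the discount factor is $\gamma\in(0,1]$, and the initial distribution $\mu_0$ is fixed. A state-action flow is a point of the simplex $X=\Delta(\setS\times\setA)$. We write the stage rewards $R(s,a,x)$ as a vector $R(x)$. The transition probabilities $P(s'|s,a,x)$ form a stochastic matrix $P(x)$ with rows $(s,a)$ and columns $s'$. The following assumption holds throughout.

\begin{assumption}\label{ass:reg}
$R$ and $P$ are continuously differentiable on a convex neighborhood of $X$.
\end{assumption}

A stage policy is an element $p\in\Delta(\setA)^{\setS}$, and $\Pi$ is the set of policies $\pi=(\pi_t)_{t\in\setT}$. A policy is \emph{fully mixed} if all its entries are positive. For $m\in\bbR^{\setS}$ and $u\in\bbR^{\setS\times\setA}$, put $(m\circ u)(s,a)=m(s)u(s,a)$. A policy induces a trajectory $\bx(\pi)=(x_t)_{t\in\setT}$ and values through
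\begin{align}
x_t&=\mu_t\circ\pi_t, & \mu_{t+1}&=G(x_t):=P(x_t)^\top x_t,\\
Q_t&=R(x_t)+\gamma P(x_t)V_{t+1}, & V_t(s)&=\sum_a\pi_t(s,a)Q_t(s,a),\qquad V_T=0.\label{eq:bellman}
\end{align}
A state is \emph{occupied} at stage $t$ if $\mu_t(s)>0$, and \emph{empty} otherwise.

\begin{definition}
A policy $\pi$ is an equilibrium if, for all $t$ and $s$, every action with $\pi_t(s,a)>0$ maximizes $Q_t(s,\cdot)$. Its trajectory $\bx(\pi)$ is then an equilibrium flow.
\end{definition}

\subsection{Potential functions}

Let $\setU=\{u\in\bbR^{\setS\times\setA}:\sum_au(s,a)=0\text{ for all }s\}$, and let $\partial_{t,u}$ denote the derivative with respect to $\pi_t$ in the direction $u\in\setU$. The \emph{gain} of an agent who alone changes its policy in this direction is
\begin{equation}
g_t(u)=\gamma^t\ip{\mu_t\circ u}{Q_t}.
\end{equation}
We write $e_{sa}$ for the unit vectors of $\bbR^{\setS\times\setA}$.

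\begin{definition}\label{def:pot}
Let $F:\Pi\to\bbR$ be continuously differentiable and let $w\in(0,\infty)^{\setT}$.
\begin{itemize}
\item $F$ is a $w$-potential if $\partial_{t,u}F=w_tg_t(u)$ on $\Pi$ for all $t$ and $u\in\setU$. It is an exact potential if this holds with $w\equiv1$, and a weighted potential if it holds for some $w$.
\item $F$ is an ordinal potential if $\partial_{t,u}F$ and $g_t(u)$ have the same sign (positive, zero or negative) at every policy, for all $t$ and all $u=e_{sa}-e_{sb}$.
\end{itemize}
A function $\Phi(\bx)$ is called a potential of one of these kinds if $\Phi(\bx(\pi))$ is one.
\end{definition}

Ordinal potentials include weighted ones, and also those whose positive weights vary with the state or the flows.

\begin{remark}
\citet{lzy} define an MPPG by $\partial\Phi/\partial x_t(s,a)=\gamma^tQ_t(s,a)$, where later flows follow the dynamics under fixed policies. Such a $\Phi$ is an exact potential by the chain rule, so all our necessary conditions apply to MPPGs. If no state is ever empty, the two notions agree on feasible trajectories. Indeed, given an exact potential $F$, set $\Phi(\bx)=F(\pi)+\sum_t\gamma^t\ip{d_t}{V_t(\pi)}$, where $\pi$ is the policy read from $\bx$ and $d_t$ is the excess mass in the flow balance of stage $t$. At a feasible trajectory, its derivative in $x_t(s,a)$ is $\gamma^t(Q_t(s,a)-V_t(s))+\gamma^tV_t(s)$, as required.
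\end{remark}

The transition externality is the matrix $D(x)$ with entries
\begin{equation}
D(s'|s,a,x)=\sum_{\bar s,\bar a}x(\bar s,\bar a)\frac{\partial P(s'|\bar s,\bar a,x)}{\partial x(s,a)}.
\end{equation}
The Jacobian of $G$ is therefore $(P+D)^\top$. The transition condition of \citet{lzy} is $D=0$.

\section{Characterization of Markov population potential games}\label{sec:main}

Suppose that the policy at stage $\tau$ changes in the direction $v\in\setU$. If the whole population makes the change, its distribution at stage $t>\tau$ moves at the rate $m_t=\partial_{\tau,v}\mu_t$. If one agent makes it, that agent's distribution moves at a rate $\theta_t$. These \emph{population} and \emph{individual responses} are given by
\begin{subequations}\label{eq:resp}
\begin{align}
m_{\tau+1}&=(P+D)(x_\tau)^\top(\mu_\tau\circ v), & m_{t+1}&=(P+D)(x_t)^\top(m_t\circ\pi_t),\\
\theta_{\tau+1}&=P(x_\tau)^\top(\mu_\tau\circ v), & \theta_{t+1}&=P(x_t)^\top(\theta_t\circ\pi_t).
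\end{align}
\end{subequations}
We suppress their dependence on $(\tau,v)$. Both vectors sum to zero and depend on the policy only through $\pi_0,\dots,\pi_{t-1}$.

\subsection{Necessary and sufficient conditions for the existence of potential}

We start with arbitrary rewards and kernels. Let $\bar\pi$ be the uniform stage policy. The values under uniform continuation are defined by $\bar V_T=0$ and
\begin{equation}
\bar Q_t(x)=R(x)+\gamma P(x)\bar V_{t+1}(G(x)),\qquad
\bar V_t(s,\mu)=\sum_a\bar\pi(s,a)\bar Q_t(s,a,\mu\circ\bar\pi).
\end{equation}
For a flow $x$ with state marginal $\mu$, let $\bar x=\mu\circ\bar\pi$, which is linear in $x$. Define
\begin{align}
\psi_t(x)&=\int_0^1\ip{x-\bar x}{\bar Q_t(\bar x+\sigma(x-\bar x))}\,d\sigma,\label{eq:psi}\\
B_t(s)&=\sum_a\pi_t(s,a)\bar Q_t(s,a,x_t)-\bar V_t(s,\mu_t).
\end{align}
The function $\psi_t$ is a continuously differentiable Beckmann integral. The number $B_t(s)$ is the benefit to an agent in state $s$ when everyone uses $\pi_t$ instead of $\bar\pi$ for one stage.

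\begin{theorem}\label{thm:general}
A Markov population game has a $w$-potential if and only if the following hold at every policy and every stage $t$:
\begin{enumerate}
\item[(C1)] The Jacobian of $\bar Q_t$ at $x_t$ is symmetric as a bilinear form on $\{\mu_t\circ u:u\in\setU\}$.
\item[(C2)] For all $\tau<t$ and $v\in\setU$,
\[
w_\tau\ip{\theta_t}{B_t}=w_t\ip{m_t\circ\pi_t}{\nabla\psi_t(x_t)}.
\]
\end{enumerate}
In that case every $w$-potential equals $\sum_{t\in\setT}w_t\gamma^t\psi_t(x_t)$ up to a constant.
\end{theorem}

\begin{proof}
We replace the stage policies by $\bar\pi$ one at a time, starting from the end, and identify each increment of the potential. See Appendix~\ref{app:general}.
\end{proof}

Thus every weighted potential is a sum of stage terms, although Definition~\ref{def:pot} does not ask for this. In the conditions for stage $t$, the future enters only through the single policy $\bar\pi$, and the past only through $\mu_t$ and the two responses.

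\subsection{Proportional transition externality}

We next consider the reward condition of \citet{lzy}, which holds in most transportation applications.

\begin{assumption}\label{ass:sym}
The Jacobian of $R$ is symmetric, so that $R=\nabla\phi$ for a stage potential $\phi$.
\end{assumption}

Call $\xi$ an \emph{attainable direction} at $(\pi,t)$ if $\xi=\partial_{\tau,v}x_t$ for some $\tau\le t$ and $v\in\setU$. These are the vectors $\mu_t\circ v$ and $m_t\circ\pi_t$.

\begin{definition}\label{def:prop}
The kernel is proportional with factors $\kappa_0,\dots,\kappa_{T-2}>0$ if
\begin{equation}\label{eq:prop}
D(x_t)^\top\xi=(\kappa_t-1)P(x_t)^\top\xi
\end{equation}
for every policy $\pi$, every $t\le T-2$ and every attainable direction $\xi$ at $(\pi,t)$.
\end{definition}

In words, a shift of flow moves the next state distribution $\kappa_t$ times as much as the shifting agents expect. A converse needs some condition on the reward, because the zero reward has a potential under any kernel.

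\begin{definition}\label{def:responsive}
The reward is responsive if $p\mapsto\ip{z\circ p}{R(\mu\circ p)}$ is a nonconstant function of the stage policy, for every $\mu\in\Delta(\setS)$ and every nonzero $z\in\bbR^{\setS}$ that sums to zero and vanishes outside the support of $\mu$.
\end{definition}

\begin{remark}\label{rem:responsive}
Classical link costs are responsive. Let $R(s,a,x)=-\ell_{sa}(x(s,a))$, where the $\ell_{sa}$ are strictly increasing except possibly at one state. Any admissible $z$ has two nonzero entries, so $z(s)\ne0$ at a non-exceptional state with $\mu(s)>0$. The only term involving $p(s,\cdot)$ is $-z(s)\sum_ap(s,a)\ell_{sa}(\mu(s)p(s,a))$. The sum is not constant, since at a fully mixed $p$ it is strictly below the average $\sum_ap(s,a)\ell_{sa}(\mu(s))$ of its vertex values. The reward $R^*(s,a,x)=\mathbf 1\{a=a_1\}$, for a fixed action $a_1$, is also symmetric and responsive.
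\end{remark}

\begin{theorem}\label{thm:prop}
Suppose Assumption~\ref{ass:sym} holds. Let $w\in(0,\infty)^{\setT}$ and $\kappa_t=w_t/w_{t+1}$.
\begin{enumerate}
\item[(i)] If the kernel is proportional with factors $\kappa_t$, then the game has the $w$-potential
\begin{equation}\label{eq:Phi}
\Phi(\bx)=\sum_{t\in\setT}w_t\gamma^t\phi(x_t).
\end{equation}
\item[(ii)] If the reward is responsive and the game has any $w$-potential, then the kernel is proportional with factors $\kappa_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proportionality is equivalent to $w_tm_t=w_\tau\theta_t$, which gives (i). For (ii), we examine the last stage at which this identity fails. See Appendix~\ref{app:prop}.
\end{proof}

In particular, with a symmetric and responsive reward, an exact potential exists if and only if $D^\top\xi=0$ for all attainable directions at stages $t\le T-2$. The first corollary below gives a form of proportionality that is easy to check. The second shows how far Assumption~\ref{ass:sym} can be relaxed. Both are proved in Appendix~\ref{app:prop}.

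\begin{corollary}\label{cor:beta}
Suppose Assumption~\ref{ass:sym} holds and, for some $\beta>-1$ and some function $\eta$,
\begin{equation}\label{eq:beta}
D(s'|s,a,x)=\beta P(s'|s,a,x)+\eta(s',x)\qquad\text{for all }s,a,s'\text{ and }x\in X.
\end{equation}
Then $\sum_t\big(\gamma/(1+\beta)\big)^t\phi(x_t)$ is a weighted potential. Condition \eqref{eq:beta} holds if each $P(s'|\cdot,x)$ has a symmetric Jacobian and $\nabla P(s'|s,a,x)^\top x=\beta P(s'|s,a,x)$.
\end{corollary}

Taking $\beta=0$ and $\eta=0$ gives the conditions of Theorem~2 and Corollary~3 of \citet{lzy}.

\begin{corollary}\label{cor:shaping}
Suppose the kernel is proportional with factors $w_t/w_{t+1}$, and let $R$ be arbitrary. A $w$-potential exists if and only if there are continuously differentiable functions $\phi_t:X\to\bbR$ and $\chi_t:\Delta(\setS)\to\bbR^{\setS}$, with $\chi_T=0$, such that the shaped reward
\[
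\hat R_t(s,a)=R(s,a,x_t)+\gamma\sum_{s'}P(s'|s,a,x_t)\chi_{t+1}(s',\mu_{t+1})-\chi_t(s,\mu_t)
\]
satisfies $\ip{\xi}{\hat R_t-\nabla\phi_t(x_t)}=0$ for all $\pi$, $t$ and attainable $\xi$.
\end{corollary}

\subsection{Equivalent optimization problem}

For a continuously differentiable objective $\Phi$, consider the problem
\begin{subequations}\label{eq:opt}
\begin{align}
\max_{\bx\ge0}\quad&\Phi(\bx)\\
\text{s.t.}\quad&\sum_ax_0(s,a)=\mu_0(s),&&s\in\setS,\\
&\sum_ax_{t+1}(s,a)=G(x_t)(s),&&s\in\setS,\ t\le T-2.
\end{align}
\end{subequations}
Its feasible set is the compact set $\bx(\Pi)$.

\begin{theorem}\label{thm:kkt}
If $\Phi$ is an ordinal potential, then the KKT points of Problem~\eqref{eq:opt} are exactly the equilibrium flows, and every maximizer is one of them. This applies to the potentials in Theorems~\ref{thm:general} and~\ref{thm:prop}.
\end{theorem}

\begin{proof}
Each of the two properties amounts to a first-order condition at \emph{every} policy that induces the flow. See Appendix~\ref{app:kkt}.
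\end{proof}

\begin{remark}
Theorem~3 of \citet{lzy} goes from KKT points to equilibria. It is stated in the variables $(\mu,\pi)$, and its proof concerns occupied states. Flow variables are what allow us to include empty states. In policy variables, a state that nobody enters can keep a poor action, which in turn justifies not entering it.
\end{remark}

\subsection{Ordinal potentials and other objectives}

When the kernel is not proportional, one might still hope for an ordinal potential, or for an unrelated objective whose KKT points are equilibria. We now rule out both as general methods.

\begin{assumption}\label{ass:support}
For each $t\in\setT$, the support $\setS_t$ of $\mu_t$ is the same under all fully mixed policies, and $|\setS_t|(|\setA|-1)\ge3$.
\end{assumption}

The first part holds if each $P(s'|s,a,\cdot)$ is either identically zero or positive whenever $x(s,a)>0$. The second part asks for three degrees of freedom per stage, and is automatic with four or more actions. Below, $C^2$ denotes the twice continuously differentiable functions on $\bbR^{\setS\times\setA}$.

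\begin{proposition}\label{prop:robust}
Suppose Assumption~\ref{ass:support} holds, and let $R$ be arbitrary. If the game with reward $R+\nabla\phi$ has an ordinal potential for every $\phi\in C^2$, then the game with reward $R$ has a weighted potential.
\end{proposition}

\begin{proof}
A loop of policies along which every stage has a positive total gain can be turned, by adding a symmetric reward, into a loop along which any ordinal potential increases. Hence no such loop exists, and a separating hyperplane supplies the weights. See Appendix~\ref{app:robust}.
\end{proof}

\begin{theorem}\label{thm:max}
Fix $P$, $\mu_0$, $T$ and $\gamma$, and suppose Assumption~\ref{ass:support} holds. The following are equivalent.
\begin{enumerate}
\item[(a)] The kernel is proportional for some positive factors.
\item[(b)] For every $\phi\in C^2$, the game with reward $\nabla\phi$ has a weighted potential.
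\item[(c)] For every $\phi\in C^2$, the game with reward $\nabla\phi$ has an ordinal potential.
\item[(d)] There is a linear map $\phi\mapsto\Phi^\phi$ from $C^2$ to continuously differentiable objectives such that every KKT point of Problem~\eqref{eq:opt} with objective $\Phi^\phi$ is an equilibrium flow for the reward $\nabla\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (c) and (d) forces a weighted potential for the reward $R^*$, and Theorem~\ref{thm:prop}(ii) then applies. See Appendix~\ref{app:max}.
\end{proof}

The objective in (d) need not be additive over stages, and may depend on the kernel in any way. Note that (c) and (d) concern all symmetric rewards. A particular game can still have an ordinal potential under a kernel that is not proportional.

\section{Connection to other Markovian traffic equilibrium models}\label{sec:models}

\subsection{Exogenous transitions and ride-pooling}

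Classical Markovian assignment has an exogenous kernel, so $D=0$ and no change of discount is needed. Now suppose that at each stage the agents are matched uniformly at random into groups of size $k$, and each group travels together. A group whose members have state-action pairs $i_1,\dots,i_k$ moves to $s'$ with probability $\Lambda(s'|i_1,\dots,i_k)$. The rule $\Lambda$ can be anything that treats members symmetrically, such as a vote on the next stop. Then
\[
P(s'|i,x)=\sum_{i_2,\dots,i_k}\Lambda(s'|i,i_2,\dots,i_k)\,x(i_2)\cdots x(i_k).
\]
By symmetry, $\partial G(x)(s')/\partial x(i)=kP(s'|i,x)$, so $D=(k-1)P$. The condition $D=0$ fails for every $k\ge2$. Yet for any symmetric reward, Corollary~\ref{cor:beta} and Theorem~\ref{thm:kkt} identify the equilibrium flows as the KKT points of $\sum_t(\gamma/k)^t\phi(x_t)$.

\subsection{Parking search}

Consider a finite-horizon search model in the spirit of \citet{boyles}. The states are zones $1,\dots,n$, with $n\ge2$, and an absorbing parked state $0$ with zero reward and $\mu_0(0)=0$. A driver in zone $s$ picks a zone $a$ to search and pays $\ell_{sa}(x(s,a))$. Each $\ell_{sa}$ is positive, continuously differentiable and strictly increasing on $[0,\infty)$. Let $f_a=\sum_{s\ne0}x(s,a)$ be the mass searching zone $a$. With probability $q_a(f_a)$ the search fails and the driver remains in zone $a$. Otherwise the driver parks. Each $q_a:[0,1]\to[0,1]$ is continuously differentiable.

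\begin{proposition}\label{prop:parking}
The parking game has an exact potential if and only if all $q_a$ are constant. It has a weighted potential if and only if $q_a(f)=c_af^\beta$ for constants $c_a$ and a common exponent $\beta\in\{0\}\cup[1,\infty)$. In the latter case the equilibrium flows of searching drivers are unique, and they solve the strictly convex program
\begin{subequations}\label{eq:parking}
\begin{align}
\min_{\bx\ge0}\quad&\sum_{t\in\setT}\Big(\frac{\gamma}{1+\beta}\Big)^t\sum_{s\ne0}\sum_a\int_0^{x_t(s,a)}\ell_{sa}(r)\,dr\\
\text{s.t.}\quad&\sum_ax_0(s,a)=\mu_0(s),\qquad\sum_ax_{t+1}(s,a)\ge c_sf_{t,s}^{1+\beta},\qquad s\ne0,\ t\le T-2.
\end{align}
\end{subequations}
\end{proposition}

The proof is in Appendix~\ref{app:parking}. Power-law failure probabilities thus give a convex Beckmann program despite the endogenous kernel. For any other law, such as $q_a(f)=1-e^{-f}$, no weighted potential exists.

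\section{A parametric example}\label{sec:example}

A small instance shows how much the discount factor matters. Take the parking dynamics with two zones, $T=2$ and $\gamma=1$. Searching zone~1 has the constant cost $2$ and fails with probability $f_1^\beta$, where $\beta\ge1$. Searching zone~2 costs $3$ and never fails. At the last stage, all remaining drivers choose zone~1. If a share $f$ tries zone~1 first, the two initial actions cost $2+2f^\beta$ and $3$ in total. Hence $f^\beta=1/2$ at equilibrium.

With discount factor $\rho$, the Beckmann problem reduces to minimizing $2f+3(1-f)+2\rho f^{1+\beta}$, whose derivative vanishes at $f^\beta=1/(2\rho(1+\beta))$. The factor $\rho=1/(1+\beta)$ returns the equilibrium. The original factor $\rho=1$ leaves a gap of $\beta/(1+\beta)$ between the two used actions, as Table~\ref{tab:example} illustrates.

\begin{table}[htbp]
\centering
\caption{Share of drivers who try zone 1 first, from the closed-form solutions.}\label{tab:example}
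\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$\rho=1/(1+\beta)$}&\multicolumn{2}{c}{$\rho=1$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$\beta$&Share&Gap&Share&Gap\\
\midrule
1&0.500&0&0.250&0.500\\
2&0.707&0&0.408&0.667\\
4&0.841&0&0.562&0.800\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

This study characterizes the finite-horizon Markov population games that have an exact or weighted potential. For symmetric and responsive rewards, the deciding property is that the transition externality is proportional to the kernel. The equilibrium flows are then the KKT points of a Beckmann problem with adjusted discounting. Under Assumption~\ref{ass:support}, neither ordinal potentials nor other objectives that are linear in the reward can serve all symmetric rewards for a larger class of kernels.

Two questions remain open here. The rewards constructed for Theorem~\ref{thm:max} are in general not separable, so a larger class of kernels might admit ordinal potentials for all separable costs. We have also not treated stationary infinite-horizon games, whose balance equations have a different structure.

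\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $W_t=V_t-\bar V_t(\mu_t)$, so that $Q_t=\bar Q_t(x_t)+\gamma P(x_t)W_{t+1}$. Averaging over $\pi_t$ and using \eqref{eq:resp} gives $\ip{\theta_t}{W_t}=\ip{\theta_t}{B_t}+\gamma\ip{\theta_{t+1}}{W_{t+1}}$. Since $W_T=0$,
\begin{equation}\label{eq:gainB}
g_\tau(v)=\gamma^\tau\ip{\mu_\tau\circ v}{\bar Q_\tau(x_\tau)}+\sum_{t=\tau+1}^{T-1}\gamma^t\ip{\theta_t}{B_t}.
\end{equation}

\emph{Sufficiency.} Fix $\pi_0,\dots,\pi_{t-1}$. As $\pi_t$ varies, $x_t$ ranges over a convex set on which $\bar x_t$ is constant and (C1) holds. By the Poincar\'e lemma, the line integral \eqref{eq:psi} satisfies
\begin{equation}\label{eq:psigrad}
\ip{\mu_t\circ u}{\nabla\psi_t(x_t)}=\ip{\mu_t\circ u}{\bar Q_t(x_t)},\qquad u\in\setU.
\end{equation}
Let $F=\sum_tw_t\gamma^t\psi_t(x_t)$. The chain rule gives
\[
\partial_{\tau,v}F=w_\tau\gamma^\tau\ip{\mu_\tau\circ v}{\nabla\psi_\tau(x_\tau)}+\sum_{t>\tau}w_t\gamma^t\ip{m_t\circ\pi_t}{\nabla\psi_t(x_t)}.
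\]
By \eqref{eq:psigrad}, (C2) and \eqref{eq:gainB}, this equals $w_\tau g_\tau(v)$.

\emph{Necessity.} Let $F$ be a $w$-potential, and set $F_t(\pi)=F(\pi_0,\dots,\pi_t,\bar\pi,\dots,\bar\pi)$. Then $F_{-1}$ is constant and $F_{T-1}=F$. When all later stages are uniform, $Q_t=\bar Q_t(x_t)$. Hence
\[
\partial_{t,u}F_t=w_t\gamma^t\ip{\mu_t\circ u}{\bar Q_t(\mu_t\circ\pi_t)}.
\]
The right side is continuously differentiable in $\pi_t$, so the symmetry of second derivatives gives (C1). Integrating along the segment from $\bar\pi$ to $\pi_t$ gives
\begin{equation}\label{eq:increment}
F_t-F_{t-1}=w_t\gamma^t\psi_t(x_t).
\end{equation}
Summing over $t$ proves the formula for $F$.

Now let $\tau<t$. We compute $\partial_{\tau,v}F_t$ and $\partial_{\tau,v}F_{t-1}$ from \eqref{eq:gainB}, evaluated at the two truncated policies. The terms with index below $t$ agree, and the vector $B$ vanishes at any stage whose policy is uniform. Therefore $\partial_{\tau,v}(F_t-F_{t-1})=w_\tau\gamma^t\ip{\theta_t}{B_t}$. The same derivative of the right side of \eqref{eq:increment} is $w_t\gamma^t\ip{m_t\circ\pi_t}{\nabla\psi_t(x_t)}$. This proves (C2).

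\section{Proof of Theorem~\ref{thm:prop} and Corollaries~\ref{cor:beta} and~\ref{cor:shaping}}\label{app:prop}

Given $(\tau,v)$, put $\xi_\tau=\zeta_\tau=\mu_\tau\circ v$. For $t>\tau$, put $\xi_t=m_t\circ\pi_t$ and $\zeta_t=\theta_t\circ\pi_t$. Then $\xi_t=\partial_{\tau,v}x_t$, and unrolling \eqref{eq:bellman} gives
\begin{equation}\label{eq:gainR}
g_\tau(v)=\sum_{t=\tau}^{T-1}\gamma^t\ip{\zeta_t}{R(x_t)}.
\end{equation}

\begin{lemma}\label{lem:resp}
The kernel is proportional with factors $\kappa_t=w_t/w_{t+1}$ if and only if $w_tm_t=w_\tau\theta_t$ for all $\pi$, $v$ and $\tau<t\le T-1$.
\end{lemma}

\begin{proof}
The identity $w_t\xi_t=w_\tau\zeta_t$ always holds at $t=\tau$, and it holds at $t>\tau$ whenever $w_tm_t=w_\tau\theta_t$. If it holds at $t\le T-2$, then \eqref{eq:resp} gives
\[
w_{t+1}m_{t+1}-w_\tau\theta_{t+1}=w_{t+1}\big[D(x_t)-(\kappa_t-1)P(x_t)\big]^\top\xi_t.
\]
If the kernel is proportional, the right side is zero and the claim follows by induction on $t$. Conversely, if the left side is always zero, we obtain \eqref{eq:prop} for every attainable direction.
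\end{proof}

\emph{Part (i).} By Lemma~\ref{lem:resp} and \eqref{eq:gainR},
\begin{equation}\label{eq:parti}
\partial_{\tau,v}\Phi(\bx(\pi))=\sum_{t\ge\tau}\gamma^t\ip{w_t\xi_t}{R(x_t)}=\sum_{t\ge\tau}\gamma^t\ip{w_\tau\zeta_t}{R(x_t)}=w_\tau g_\tau(v).
\end{equation}

\emph{Part (ii).} Let $F$ be a $w$-potential, and let $H=F-\Phi(\bx(\pi))$ with $\Phi$ as in \eqref{eq:Phi}. Write $z_t=w_\tau\theta_t-w_tm_t$. Then \eqref{eq:gainR} and the chain rule give
\begin{equation}\label{eq:H}
\partial_{\tau,v}H=\sum_{t>\tau}\gamma^t\ip{z_t\circ\pi_t}{R(\mu_t\circ\pi_t)}.
\end{equation}
Suppose that some $z_t$ is not identically zero. Let $k$ be the largest stage with $z_k\ne0$ for some $(\pi,\tau,v)$, and fix such a triple. By continuity we may take $\pi$ fully mixed.

The vector $z_k$ sums to zero, and we claim that it vanishes at every state with $\mu_k(s)=0$. There $m_k(s)=0$, because the nonnegative function $\mu_k(s)$ has an interior minimum at $\pi$. Also $|\mu_\tau\circ v|\le Cx_\tau$ entrywise for some constant $C$. By \eqref{eq:resp} this gives $|\theta_k|\le C\mu_k$, so $\theta_k(s)=0$.

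By the choice of $k$, formula \eqref{eq:H} with $k$ in place of $\tau$ shows that $H$ does not depend on $\pi_k$. Hence neither does $\partial_{\tau,v}H$. In \eqref{eq:H}, the terms after $k$ vanish. The terms before $k$, as well as $z_k$ and $\mu_k$, do not depend on $\pi_k$. So $p\mapsto\ip{z_k\circ p}{R(\mu_k\circ p)}$ is constant, which contradicts responsiveness. Thus all $z_t$ vanish, and Lemma~\ref{lem:resp} completes the proof.

\emph{Corollary~\ref{cor:beta}.} Attainable directions sum to zero, so $\eta$ drops out of $D^\top\xi$. Thus \eqref{eq:prop} holds with $\kappa_t=1+\beta$, and we take $w_t=(1+\beta)^{-t}$. If $P(s'|\cdot,x)$ has a symmetric Jacobian, then $D(s'|s,a,x)=\nabla P(s'|s,a,x)^\top x$, which gives the last claim.

\emph{Corollary~\ref{cor:shaping}.} By backward induction, using $\hat R_t$ in \eqref{eq:bellman} lowers $Q_t(s,a)$ by $\chi_t(s,\mu_t)$. This leaves the gains unchanged, so \eqref{eq:gainR} holds with $\hat R_t$ in place of $R(x_t)$. Under the stated condition, the computation \eqref{eq:parti} then shows that $\sum_tw_t\gamma^t\phi_t(x_t)$ is a $w$-potential.

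Conversely, suppose that a $w$-potential exists, and take $\chi_t=\bar V_t$ and $\phi_t=\psi_t$. For $\xi=\mu_t\circ v$, the condition is \eqref{eq:psigrad}. For $\xi=m_t\circ\pi_t$, we have $\ip{\xi}{\hat R_t}=\ip{m_t}{B_t}$, and the condition follows from (C2) and Lemma~\ref{lem:resp}.

\section{Proof of Theorem~\ref{thm:kkt}}\label{app:kkt}

Call a policy $\pi$ \emph{stationary} for $F$ if $\partial_{t,p-\pi_t}F(\pi)\le0$ for every $t$ and every stage policy $p$.

\begin{lemma}\label{lem:kkt}
Let $\Phi$ be any continuously differentiable objective, and let $F=\Phi(\bx(\pi))$. A feasible $\bx$ is a KKT point of Problem~\eqref{eq:opt} if and only if every policy that induces $\bx$ is stationary for $F$.
\end{lemma}

\begin{proof}
For multipliers $\nu_t\in\bbR^{\setS}$ with $\nu_T=0$, put $\tilde Q_t=\nabla_{x_t}\Phi(\bx)+(P+D)(x_t)\nu_{t+1}$. The KKT conditions state that $\tilde Q_t(s,a)\le\nu_t(s)$, with equality where $x_t(s,a)>0$. Let $\pi$ induce $\bx$, and let $\xi_t=\partial_{\tau,v}x_t$. The state marginal of $\xi_\tau$ is zero, and that of $\xi_{t+1}$ is $(P+D)(x_t)^\top\xi_t$. So for any multipliers, telescoping gives
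\begin{equation}\label{eq:adjoint}
\partial_{\tau,v}F=\sum_{t\ge\tau}\sum_{s,a}\xi_t(s,a)\big[\tilde Q_t(s,a)-\nu_t(s)\big].
\end{equation}
If $v=p-\pi_\tau$, then $\xi_t(s,a)\ge0$ wherever $x_t(s,a)=0$, since flows stay nonnegative. At a KKT point, every term of \eqref{eq:adjoint} is therefore nonpositive.

For the converse, construct $\pi$ and $\nu$ backward in time. At occupied states, set $\pi_t(s,\cdot)=x_t(s,\cdot)/\mu_t(s)$. At empty states, let $\pi_t(s,\cdot)$ pick a maximizer of $\tilde Q_t(s,\cdot)$. Set $\nu_t(s)=\sum_a\pi_t(s,a)\tilde Q_t(s,a)$. Since $\xi_t=m_t\circ\pi_t$ for $t>\tau$, formula \eqref{eq:adjoint} reduces to $\ip{\mu_\tau\circ v}{\tilde Q_\tau}$. Stationarity of $\pi$ now says that it uses only maximizers of $\tilde Q_\tau(s,\cdot)$ at occupied states too. Hence the KKT conditions hold.
\end{proof}

\begin{lemma}\label{lem:eq}
A feasible $\bx$ is an equilibrium flow if and only if every policy $\pi$ that induces $\bx$ satisfies $g_t(p-\pi_t)\le0$ for all $t$ and $p$.
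\end{lemma}

\begin{proof}
The inequalities say that $\pi$ uses only maximizers of $Q_t(s,\cdot)$ at occupied states. If they hold for all inducing policies, choose one that also uses maximizers at empty states, working backward in time. This policy is an equilibrium.

Conversely, let an equilibrium $\pi^*$ induce $\bx$. Its values $Q^*_t$ are optimal in the decision process with flows frozen at $\bx$. So any other policy $\pi$ that induces $\bx$ has $Q_t\le Q_t^*$. A pair with $x_t(s,a)>0$ leads only to occupied states, where $\pi$ and $\pi^*$ agree. By backward induction, $Q_t(s,a)=Q^*_t(s,a)$ for all such pairs. For these pairs, $Q_t(s,a)=\max_bQ^*_t(s,b)\ge\max_bQ_t(s,b)$, as required.
\end{proof}

The feasible directions at $\pi_t$ form the cone generated by the vectors $e_{sa}-e_{sb}$ with $\pi_t(s,b)>0$. For an ordinal potential, the conditions in Lemmas~\ref{lem:kkt} and~\ref{lem:eq} are therefore the same. Finally, every policy that induces a maximizer of Problem~\eqref{eq:opt} maximizes $F$ and so is stationary. This proves the theorem.

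\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

Under a fully mixed policy, every action at a state of $\setS_t$ leads into $\setS_{t+1}$ for $t\le T-2$. So the choices at states outside $\setS_t$ affect neither flows nor gains, and by continuity this holds on all of $\Pi$. We freeze these choices from now on.

Fix an action $a_0$, and use the coordinates $y_i=\pi_t(s,a)$, indexed by $i=(t,s,a)$ with $s\in\setS_t$ and $a\ne a_0$. Let $J_t$ be the set of indices of stage $t$, and let $y^t=(y_i)_{i\in J_t}$. The fully mixed policies form an open convex set $O=\prod_tO_t$, with $\dim O_t\ge3$. Write $g_i=g_t(e_{sa}-e_{sa_0})$ and $g^t=(g_i)_{i\in J_t}$. These functions are continuously differentiable in $y$ and linear in the reward. If $F$ is an ordinal potential, then $\partial_iF$ has the sign of $g_i$.

Call a compact set $K\subset O$ \emph{separated} if its projections $K_t$ and $K_\tau$ are disjoint whenever $t\ne\tau$ and $\setS_t=\setS_\tau$. Let $O^*$ be the set of points $y$ for which $\{y\}$ is separated. It is obtained from $O$ by removing finitely many affine subspaces of codimension at least three. Hence it is open, dense and connected. The next lemma lets a single time-independent reward adjust each stage separately.

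\begin{lemma}\label{lem:toll}
Let $K$ be separated, and let $h_t$ be twice continuously differentiable near $K_t$ for each $t$. There is $\phi\in C^2$ such that the gains of the reward $\nabla\phi$ satisfy $g^t=\nabla h_t(y^t)$ on $K$ for all $t$.
\end{lemma}

\begin{proof}
A flow determines its occupied states and the policy on them. So the compact sets $x_t(K)$ are pairwise disjoint. Near $x_t(K)$, let $y^t(x)$ have the entries $x(s,a)/\sum_bx(s,b)$, and set $\phi(x)=\gamma^{-t}h_t(y^t(x))$. Smooth cutoffs join these pieces into one function $\phi\in C^2$.

Rescaling the flows out of any single state does not change $y^t(x)$. Hence $\ip{z\circ\pi_t}{\nabla\phi(x_t)}=0$ for all $z\in\bbR^{\setS}$. Only the first term of \eqref{eq:gainR} remains, and by the chain rule it equals the derivative of $h_\tau$ in the direction $v$.
\end{proof}

In the rest of this appendix, $g$ denotes the gains of the reward $R$. Say that stage $t$ \emph{influences} stage $\tau\ne t$ if $g^\tau$ depends on $y^t$ somewhere in $O$.

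\emph{Step 1: influence is mutual.} Suppose that $\tau$ influences $t$, but $t$ does not influence $\tau$. Choose $i\in J_\tau$, $j\in J_t$ and $\hat y\in O^*$ with $\partial_ig_j(\hat y)\ne0$. Let $K$ be a small closed square centered at $\hat y$ in the $(y_i,y_j)$-plane. It is separated, and on it $g_i=\alpha(y_i)$ for a continuously differentiable function $\alpha$.

Apply Lemma~\ref{lem:toll} with $h_\tau=-\int_{\hat y_i}^{y_i}\alpha$, $h_t=-g_j(\hat y)y_j$, and all other functions zero. For the reward $R+\nabla\phi$, the gain in coordinate $i$ vanishes on $K$. An ordinal potential $F$ thus has $\partial_iF=0$ on $K$, so $\partial_jF$ does not depend on $y_i$ there. But the gain in coordinate $j$ is $g_j-g_j(\hat y)$, which changes sign as $y_i$ passes through $\hat y_i$. This is a contradiction.

Influence therefore defines an undirected graph on $\setT$. Fix a connected component $I$. The gains $g^t$ with $t\in I$ are functions on $O_I=\prod_{t\in I}O_t$. For a piecewise smooth loop $y(\sigma)$ in $O_I$, define $\Gamma\in\bbR^I$ by
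\[
\Gamma_t=\oint\ip{g^t(y(\sigma))}{\dot y^t(\sigma)}\,d\sigma.
\]

\emph{Step 2: no loop has $\Gamma_t>0$ for all $t\in I$.} Suppose that one does. After reparametrization it is smooth. We use Whitney's theorem that a smooth map from a compact one-dimensional manifold to $\bbR^d$, with $d\ge3$, can be approximated in $C^1$ by smooth embeddings \citep[Chapter~2]{hirsch}. We apply it to a disjoint union of circles, one for each of the stages that share a given $\setS_t$. Since $\Gamma$ is continuous in $C^1$, we may assume that each $y^t(\cdot)$ is an embedded circle, and that circles with the same $\setS_t$ are disjoint. Fix the stages outside $I$ at distinct points off these circles. The image $K$ of the loop is then separated.

For $t\in I$, put
\[
\lambda_t=\frac{\Gamma_t}{\oint\|\dot y^t\|^2\,d\sigma}>0,\qquad b_t(\sigma)=\lambda_t\dot y^t(\sigma)-g^t(y(\sigma)).
\]
The field $b_t$ is continuously differentiable and $\oint\ip{b_t}{\dot y^t}\,d\sigma=0$. The normal bundle of a circle embedded in Euclidean space is orientable, hence trivial. So there is a smooth periodic orthonormal frame $n_k(\sigma)$ normal to $y^t(\sigma)$. On a tubular neighborhood of the circle, define
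\[
h_t\Big(y^t(\sigma)+\sum_kr_kn_k(\sigma)\Big)=\int_0^\sigma\ip{b_t}{\dot y^t}\,d\sigma'+\sum_k\int_\sigma^{\sigma+r_k}\ip{b_t}{n_k}\,d\sigma'.
\]
The right side is periodic in $\sigma$ and twice continuously differentiable. Differentiating at $r=0$ shows that $\nabla h_t(y^t(\sigma))=b_t(\sigma)$.

Apply Lemma~\ref{lem:toll}, with $h_t=0$ for $t\notin I$. Along the loop, the reward $R+\nabla\phi$ has the gains $\lambda_t\dot y^t$ for $t\in I$. For an ordinal potential $F$, each $\partial_iF$ in these stages has the sign of $\dot y_i$. Since $\dot y\ne0$, we get $dF/d\sigma=\sum_i\partial_iF\,\dot y_i>0$ all around the loop, which is impossible.

\emph{Step 3: construction of the weights.} The vectors $\Gamma$ form an additive group, since a loop can be reversed, and two loops can be joined by a segment traversed in both directions. Let $L$ be the linear span of this group. If $L$ contained a strictly positive vector, then some rational combination of the vectors $\Gamma$ would be strictly positive. Clearing denominators would give a loop that contradicts Step~2.

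By Gordan's theorem, a subspace with no strictly positive vector is orthogonal to some nonzero $w\ge0$. So the field $(w_tg^t)_{t\in I}$ has zero integral on every loop, and is a gradient on $O_I$. Its Jacobian is then symmetric:
\[
w_\tau\,\partial_jg_i=w_t\,\partial_ig_j,\qquad i\in J_\tau,\ j\in J_t,\ \tau,t\in I.
\]
If $w_t=0<w_\tau$, then $t$ does not influence $\tau$, so by Step~1 the two stages are not adjacent. Since $I$ is connected and $w\ne0$, all weights on $I$ are positive.

Doing this for each component shows that $(w_tg^t)_{t\in\setT}$ is a gradient on $O$, with $w>0$. The gains are continuously differentiable up to the boundary. So the line integral of this field from the uniform policy is a $w$-potential on $\Pi$.

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

Theorem~\ref{thm:prop}(i) gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. If (c) holds, Proposition~\ref{prop:robust} gives a weighted potential for the symmetric and responsive reward $R^*$ of Remark~\ref{rem:responsive}. Theorem~\ref{thm:prop}(ii) then gives (a). Next, (a)$\Rightarrow$(d) follows from Theorem~\ref{thm:kkt}, since \eqref{eq:Phi} is linear in $\phi$. It remains to prove (d)$\Rightarrow$(a).

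We keep the coordinates of Appendix~\ref{app:robust}, and let $J=\bigcup_tJ_t$. Let $F^\phi=\Phi^\phi(\bx(\pi))$, and let $g[\phi]\in\bbR^J$ be the vector of gains for the reward $\nabla\phi$.

\emph{Step 1: the gradient is a linear image of the gains.} Fix $y\in O^*$. It is the only policy that induces its flow, apart from the frozen choices. If $\nabla F^\phi(y)=0$, this flow is a KKT point by Lemma~\ref{lem:kkt}. By (d) it is an equilibrium flow, and Lemma~\ref{lem:eq} gives $g[\phi](y)=0$ because $y$ is interior. So the null space of the linear map $\phi\mapsto\nabla F^\phi(y)$ lies in that of $\phi\mapsto g[\phi](y)$. The second map is onto $\bbR^J$, by Lemma~\ref{lem:toll} with linear $h_t$. The first has rank at most $|J|$, so the null spaces coincide. Hence there is an invertible matrix $M(y)$ with
\[
\nabla F^\phi(y)=M(y)\,g[\phi](y)\qquad\text{for all }\phi\in C^2.
\]

\emph{Step 2: $M$ is a constant scalar on each stage.} Let $K$ be a small separated box around a point of $O^*$, and fix $t$. For $i\in J_t$, apply Lemma~\ref{lem:toll} with $h_t=y_i$ and the other functions zero. Call the resulting objective $Y_i=F^\phi$. On $K$, its gradient is the $i$th column of $M$.

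For $i,j\in J_t$, the choice $h_t=y_iy_j$ shows that the form $y_j\,dY_i+y_i\,dY_j$ is exact on $K$. Subtracting it from $d(y_jY_i+y_iY_j)$ shows that $Y_i\,dy_j+Y_j\,dy_i$ is exact too. This form has continuously differentiable coefficients, so its mixed partial derivatives agree. Taking $i=j$ shows that $Y_i$ depends on $y_i$ alone. Taking $i\ne j$ then gives $Y_i'(y_i)=Y_j'(y_j)$, so all these derivatives equal one constant $w_t$.

Thus $M$ is locally constant and multiplies the coordinates of stage $t$ by $w_t\ne0$. Since $O^*$ is connected and dense, we obtain on all of $\Pi$
\begin{equation}\label{eq:signed}
\partial_{t,u}F^\phi=w_t\,g_t(u)\qquad\text{for every reward }\nabla\phi.
\end{equation}

\emph{Step 3: the weights are positive.} Suppose that $w_t<0$. Take a policy that is uniform at all other stages and has $\pi_t(s,a)=0$ for some $s\in\setS_t$ and some $a$. Its flow $\bx$ satisfies $x_t(s,a)=0<\mu_t(s)$, so $x_t\ne x_\tau$ for all $\tau\ne t$. Choose $\phi$ with $\nabla\phi(x_t)=e_{sa}$ and $\nabla\phi(x_\tau)=0$ for $\tau\ne t$.

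Under every policy that induces $\bx$, all state values are zero, and the only nonzero Q-value is $Q_t(s,a)=1$. So $g_t(p-\pi_t)=\gamma^t\mu_t(s)p(s,a)$, and the gains at other stages vanish. By \eqref{eq:signed} and Lemma~\ref{lem:kkt}, $\bx$ is a KKT point. By Lemma~\ref{lem:eq}, it is not an equilibrium flow. This contradicts (d).

Hence $w>0$, and \eqref{eq:signed} gives a $w$-potential for $R^*$. Theorem~\ref{thm:prop}(ii) yields (a).

\section{Proof of Proposition~\ref{prop:parking}}\label{app:parking}

The reward is symmetric, and it is responsive by Remark~\ref{rem:responsive}. Let $\delta_s$ be the point mass at $s$. For $s\ne0$,
\[
P(\cdot|s,a,x)=\delta_0+q_a(f_a)(\delta_a-\delta_0),\qquad D(\cdot|s,a,x)=f_aq_a'(f_a)(\delta_a-\delta_0).
\]
For $s=0$, we have $P=\delta_0$ and $D=0$. If $q_a(f)=c_af^\beta$, then $D=\beta(P-\delta_0)$ in every row. Corollary~\ref{cor:beta} gives a weighted potential, which is exact when $\beta=0$.

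Conversely, suppose that a $w$-potential exists. By Theorem~\ref{thm:prop}(ii), condition \eqref{eq:prop} holds at $t=0$. Take $\xi=\mu_0(s)(e_{sa}-e_{sb})$ with $\mu_0(s)>0$ and $b\ne a$. Its component $a$ reads $f_aq_a'(f_a)=(\kappa_0-1)q_a(f_a)$. As $\pi_0$ varies, $f_a$ takes every value in $[0,1]$. So $q_a(f)=c_af^\beta$ with $\beta=\kappa_0-1$, which is zero for an exact potential. If some $c_a$ is nonzero, continuous differentiability at $0$ forces $\beta=0$ or $\beta\ge1$. Otherwise we may take $\beta=0$.

Problem~\eqref{eq:parking} has a strictly convex objective and convex constraints. An equilibrium exists by Theorem~\ref{thm:kkt}. Any equilibrium flow satisfies the constraints with equality, and its values satisfy $V_t\le0$. Let $\rho=\gamma/(1+\beta)$, and attach the multiplier $\nu_t(s)=-\rho^tV_t(s)\ge0$ to the constraint on $\sum_ax_t(s,a)$. The derivative of the Lagrangian in $x_t(s,a)$ is
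\[
\rho^t\ell_{sa}(x_t(s,a))-\nu_t(s)+(1+\beta)c_af_{t,a}^\beta\,\nu_{t+1}(a)=\rho^t\big[V_t(s)-Q_t(s,a)\big].
\]
This is nonnegative, and it is zero where $x_t(s,a)>0$. The KKT conditions are sufficient in a convex program, so every equilibrium gives its unique minimizer.

\end{document}
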